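# High Dimensional M-Estimation with Missing Outcomes: Adaptive Minimax Rates when Both Nuisance Models May Be Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an $s$-sparse risk minimizer $\theta_0\in\mathbb R^d$ when the outcome is missing at random. Chakrabortty, Lu, Cai and Li (2019) obtained the complete data rate when the propensity score and the outcome regression are both correctly modeled and estimated fast enough. They left the sharp rate under misspecification open, and we determine it.

Suppose the two nuisance functions lie within distances $a_\pi,a_m$ of generalized linear models with $k_\pi,k_m$ non-zero coefficients out of $K$. Put $\delta_\pi^2\asymp k_\pi(\log K)/n$ and $\delta_m^2\asymp k_m(\log K)/n$. For large $K$, the minimax $L_2$ error is of order
$$\sqrt{\frac{s\log d}{n}}+a_\pi a_m+\min\{\delta_\pi^2+a_\pi\delta_m,\ \delta_m^2+a_m\delta_\pi\}.$$
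The nuisance terms carry no factor of $\sqrt s$, and one estimator attains the rate without knowing $s,k_\pi,k_m,a_\pi$ or $a_m$. The upper bound comes from an oracle inequality that allows arbitrary nuisance estimators. The estimator takes exponential time. When one model is correct and the other is arbitrary, we also find the best polynomial time rate, up to factors $n^{o(1)}$, under the planted clique conjecture.

## 1. Introduction

Large observational studies often record many covariates for every subject but an outcome for only some. A regression fitted to such data must be corrected for selection. The correction relies on two nuisance functions, the propensity score (PS) and the outcome regression (OR). In high dimensions their models are at best approximations, and the analyst rarely knows which is better. This paper asks how much accuracy is lost as a result, when the parameter of interest is also high dimensional.

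### 1.1. Problem Setup and the Basic Assumptions

We observe $n$ independent copies of $Z=(T,TY,X)$, where $T\in\{0,1\}$ indicates whether the outcome $Y\in\mathbb R$ is recorded. Write
$$\pi(X)=P(T=1\mid X),\qquad \omega=1/\pi,\qquad m(X)=E(Y\mid X),\qquad \varepsilon=Y-m(X).$$
A constant $B\ge2$ is fixed throughout.

**Assumption 1.1** (Ignorability and overlap). $T$ and $Y$ are independent given $X$, and $\pi(X)\ge 1/B$.

Let $h=h(X)\in\mathbb R^d$ be known features, and let $b$ be twice continuously differentiable with $b''>0$. The target is the minimizer of the risk for the loss $b(h^\top\theta)-Yh^\top\theta$, characterized by
$$E\big[h\{Y-b'(h^\top\theta_0)\}\big]=0. \tag{1.1}$$
This covers linear, logistic and Poisson regression, none of which needs to be a correct model for $Y$. We assume $\|\theta_0\|_0\le s$, where $s\ge1$.

### 1.2. Related Literature and Summary of Contributions

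Chakrabortty et al. (2019) introduced an $L_1$-regularized doubly robust estimator of $\theta_0$. If the nuisance estimators have pointwise errors $v_\pi,v_m$, their analysis gives the error bound
$$\sqrt{s(\log d)/n}+\sqrt s\,v_\pi v_m\log n .$$
For $k$-sparse models they verify $v\asymp k\sqrt{(\log K)/n}$. If one model is wrong, the error of the other enters their bound at first order. Product-type bounds for large targets also appear in Foster and Syrgkanis (2023), Kennedy (2023) and Kramer, Kennedy and Opper (2026). These too become first order once either nuisance estimator is inconsistent.

More is known for a scalar target. A remainder of order $k(\log K)/n$ was obtained by Athey, Imbens and Wager (2018) for a sparse OR, by Wang and Shah (2020) for a sparse PS, and by Liu, Wang and Wang (2023) without knowing which is sparse. Related results are in Tan (2020) and Bradic et al. (2019).

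Gu (2026) allows both models to be misspecified. For the partially linear model and a learner with stochastic error $\delta$, that paper proves the optimal remainder $a_\pi a_m+\delta^2$. It also gives extensions to unequal learners and other scalar functionals. Its basic estimator is told which approximation error is smaller, and is tuned using the error levels.

For vectors of regression coefficients, calibrated estimators are studied by Tian, Wu and Tan (2024) and Zhou et al. (2024). Applying a scalar remainder bound to each coordinate and then thresholding multiplies that remainder by $\sqrt s$.

**Main contributions.** We show that the factor $\sqrt s$ is statistically unnecessary, and that no knowledge of the nuisance errors is needed to remove it. Theorem 3.1 is an oracle inequality for arbitrary nuisance estimators. Theorems 4.1 and 5.1 give the minimax rate stated in the abstract. The table compares the terms added to the complete data rate, with logarithms omitted.

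| Nuisance models | Chakrabortty et al. (2019) | This paper (minimax) |
|---|---|---|
| Both correct | $\sqrt s\,k_\pi k_m/n$ | $\min(k_\pi,k_m)/n$ |
| One correct, with sparsity $k$ | $k\sqrt{s/n}$ | $k/n$ |
| Neither correct | not covered | $\Xi$ in (4.1) |

With one correct model, the better of the product bound and the coordinatewise bound is $\min(\sqrt{k/n},\sqrt s\,k/n)$. For $s=n^{1/3}$ and $k=n^{2/3}$ this is $n^{-1/6}$, whereas we attain the complete data rate $n^{-1/3}$. Theorem 5.2 shows that, under the planted clique conjecture, this improvement is impossible in polynomial time.

Three ingredients of the estimator are borrowed. Balancing weights come from Athey et al. (2018). Imputations matched to an auxiliary sample come from Wang and Shah (2020), and are also used by Gu (2026). Balancing the weights against those imputations comes from Liu et al. (2023). The new ingredients are a matrix norm that balances all sparse directions of $\theta$ together, and a selection step that adapts to the nuisance errors.

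**Organization.** Section 2 constructs the estimator, and Section 3 states the main result. Section 4 applies it to sparse working models. Section 5 gives the lower bounds, and Section 6 discusses limitations. All proofs are in Appendices A–F.

## 2. Estimation Strategy: Jointly Balanced Pseudo Outcomes

**Notation.** Let $\|\xi\|_{\psi_2}=\inf\{t>0:Ee^{\xi^2/t^2}\le2\}$. For a random vector $U$, let $\|U\|_{\psi_2}=\sup_{\|v\|_2=1}\|v^\top U\|_{\psi_2}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $B$, the loss and link functions, and the tuning constants.

Split the data into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\bar n=n/3$, assumed to be an integer. Let $\mathbb P_i$ be the average over $\mathcal D_i$. We identify functions on $\mathcal D_3$ with vectors in $\mathbb R^{\bar n}$, and write $\|f\|_{n,q}=(\mathbb P_3|f|^q)^{1/q}$. For an integer $K\ge2$, put
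$$\lambda_0=\sqrt{\frac{\log d}{n}},\qquad \nu=\sqrt{\frac{\log(ndK)}{n}},\qquad r_n=\Big\lfloor\frac{n}{\log d\,\log n}\Big\rfloor .$$

### 2.1. Pilot Estimators and the Balance Norm

From $\mathcal D_1$, obtain any pilot estimators $\hat\omega$ and $\hat m$, together with two dictionaries $\phi_\pi(X),\phi_m(X)\in\mathbb R^K$. The dictionaries list directions in which the pilots may err. For a parametric model, the natural choice is the gradient at the fitted parameter.

Fix an integer $r\in[1,r_n]$ and a level $\lambda\ge\lambda_0$. The default choice is $(r,\lambda)=(r_n,\lambda_0)$. With $\ell_j=\lceil j\lambda_0^2/\nu^2\rceil$, define for $M\in\mathbb R^{d\times K}$
$$\|M\|_{(r)}=\max_{1\le j\le r}\ \max\Big\{\frac{v^\top Mu}{\nu\sqrt{\ell_j}}:\ \|v\|_2=\|u\|_2=1,\ \|v\|_0\le j,\ \|u\|_0\le\ell_j\Big\}.$$
Also let
$$\mathcal U=\{u\in\mathbb R^K:\ \|u\|_2\le1,\ \nu\|u\|_1\le\lambda\sqrt r\}.$$

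### 2.2. The Estimator

Let $A,A_1,A_2$ be tuning constants. Ties are broken by fixed measurable rules.

*Step 1 (imputations).* Let $z\in\mathbb R^{\bar n}$ minimize $\|z\|_{n,6}$ subject to $\|z\|_{n,6}\le A$, $\|z\|_\infty\le A\sqrt{\log n}$ and
$$\big\|\mathbb P_3[(z/\hat\omega)h\phi_\pi^\top]-\mathbb P_2[T(Y-\hat m)h\phi_\pi^\top]\big\|_{(r)}\le A. \tag{2.1}$$
Take $z=0$ if this is infeasible. Set $\mu=\hat m+z$.

*Step 2 (candidate weights).* Let $\mathcal W$ be the set of $w\in[1,A]^{\bar n}$ such that
$$\big\|\mathbb P_3[(Tw-1)h\phi_m^\top]\big\|_{(r)}\le A,\qquad \big\|\mathbb P_3[(Tw-1)zh]\big\|_\infty\le A\lambda\|z\|_{n,6}. \tag{2.2}$$
For each $t$ in the grid $\mathcal T=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$, let $(w_t,u_t)$ minimize
$$F_t(w,u)=\nu\|u\|_1+\|u^\top\phi_\pi\|_{n,6}^2+t\,\|w-\hat\omega-u^\top\phi_\pi\|_{n,6}$$
over $\mathcal W\times\mathcal U$. Take $(w_t,u_t)=(\hat\omega,0)$ if $\mathcal W$ is empty. Write $\hat F_t=F_t(w_t,u_t)$.

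*Step 3 (selection).* Let $G(w)=\mathbb P_3[T(w-\hat\omega)(Y-\mu)h]$. Let $\mathrm{ex}(G)$ be the Euclidean distance from $G$ to the cube $[-A_1\lambda,A_1\lambda]^d$. Choose $\hat t\in\mathcal T$ to minimize $\hat F_t+\mathrm{ex}\{G(w_t)\}$, and set $\hat w=w_{\hat t}$.

*Step 4 (regression).* With pseudo outcomes $\tilde Y=\mu+T\hat w(Y-\mu)$, let
$$\hat\theta\in\arg\min_{\|\theta\|_2\le B}\ \mathbb P_3[b(h^\top\theta)-\tilde Yh^\top\theta]+A_2\lambda\|\theta\|_1 .$$

Step 1 protects against errors of $\hat\omega$ along $\phi_\pi$. Step 2 protects against errors of $\hat m$ along $\phi_m$. Changing the weights can undo Step 1, unless the change is close to a short combination of the entries of $\phi_\pi$. The appropriate price $t$ for departing from such combinations is the unknown error of $\hat m$. Step 3 avoids estimating that error by measuring the effect of each candidate directly.

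Steps 1, 2 and 4 are convex programs. Evaluating $\|M\|_{(r)}$ by enumeration takes time $(dK)^{O(r)}$. For $r=1$ the norm is $\max_{j,l}|M_{jl}|/\nu$, so the estimator can be computed in polynomial time. Optimization errors of size $n^{-2}$ affect only the constants below.

### 2.3. Performance Guarantees: A Deviation Bound

The following variant of the argument of Negahban et al. (2012) allows part of the gradient to be small in $L_2$ rather than $L_\infty$. That part is not multiplied by $\sqrt s$, and the penalty need not depend on it.

**Lemma 2.1.** *Let $U_1,\dots,U_{\bar n}\in\mathbb R^q$, $q\ge2$, be i.i.d. with $\|U\|_{\psi_2}\le B$ and $E(UU^\top)\succeq B^{-2}I$. Let $\|\theta^*\|_2\le B$ and $\|\theta^*\|_0\le s$. With probability at least $1-e^{-cn}$, the following holds for all real $y_i$, all $\lambda_n\ge\sqrt{(\log q)/n}$ and all $\tau\ge0$.*

*Put $\mathcal L(\theta)=\bar n^{-1}\sum_i\{b(U_i^\top\theta)-y_iU_i^\top\theta\}$. Suppose $\sqrt s\lambda_n+\tau\le c$ and*
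$$|v^\top\nabla\mathcal L(\theta^*)|\le\tfrac12\lambda_n\|v\|_1+\tau\|v\|_2\quad\text{for all }v.$$
*Then every $\theta$ with $\mathcal L(\theta)+\lambda_n\|\theta\|_1\le\mathcal L(\theta^*)+\lambda_n\|\theta^*\|_1$ satisfies*
$$\|\theta-\theta^*\|_2^2+\lambda_n\|\theta-\theta^*\|_1\le C(\sqrt s\lambda_n+\tau)^2 .$$

## 3. The Main Result: An Adaptive Oracle Inequality

### 3.1. The Basic Decomposition

For weights $w$, let $S(w)=\mathbb P_3[h\{\mu+Tw(Y-\mu)-b'(h^\top\theta_0)\}]$. The loss in Step 4 has gradient $-S(\hat w)$ at $\theta_0$. We have
$$S(w)=S_0+\mathbb P_3[Tw\varepsilon h]+D(w),\qquad S(w)=S(\hat\omega)+G(w), \tag{3.1}$$
where
$$S_0=\mathbb P_3[\{m-b'(h^\top\theta_0)\}h],\qquad D(w)=\mathbb P_3[(Tw-1)(m-\mu)h].$$
The terms $S_0$ and $\mathbb P_3[Tw\varepsilon h]$ are noise. The work lies in bounding the drift $D(\hat w)$.

### 3.2. The Assumptions Required

**Assumption 3.1** (Tails and dimensions). The $\psi_2$ norms of $h$, of $m$, of $m-b'(h^\top\theta_0)$, and of $\varepsilon$ conditionally on $X$ are at most $B$. Also $E(hh^\top)\succeq B^{-1}I$, $\|\theta_0\|_2\le B$, $d\ge\max(2,\log n)$ and $\log^2(ndK)\le n$.

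**Assumption 3.2** (Pilots). For every realization of $\mathcal D_1$, we have $1\le\hat\omega\le B$, and the $\psi_2$ norms of $\hat m(X)$, $\phi_\pi(X)$ and $\phi_m(X)$ are at most $B$.

Neither pilot is assumed to converge to anything.

### 3.3. Convergence Rate

Let $\|\cdot\|_{L_{12}}$ be the $L_{12}$ norm under the law of $X$, with $\mathcal D_1$ held fixed. Define the pilot errors $e_\pi=\|\omega-\hat\omega\|_{L_{12}}$ and $e_m=\|m-\hat m\|_{L_{12}}$, and put
$$\begin{aligned}
\rho_\pi&=\min_{u\in\mathcal U}\big\{\|u\|_2^2+\nu\|u\|_1+e_m\|\omega-\hat\omega-u^\top\phi_\pi\|_{L_{12}}\big\},\\
\rho_m&=\min_{u\in\mathcal U}\big\{\|u\|_2^2+\nu\|u\|_1+e_\pi\|m-\hat m-u^\top\phi_m\|_{L_{12}}\big\}.
\end{aligned}\tag{3.2}$$

**Theorem 3.1.** *Let Assumptions 1.1, 3.1 and 3.2 hold, and let $\rho=\min(\rho_\pi,\rho_m)$. Take $A$, then $A_1$, then $A_2$ sufficiently large, depending only on $B$. Conditionally on $\mathcal D_1$, with probability at least $1-d^{-10}-C/n$,*
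$$|v^\top S(\hat w)|\le C(\lambda\|v\|_1+\rho\|v\|_2)\quad\text{for all }v\in\mathbb R^d, \tag{3.3}$$
*and, if $\sqrt s\lambda+\rho\le c$,*
$$\|\hat\theta-\theta_0\|_2\le C\big\{\sqrt s\,\lambda+\min(\rho_\pi,\rho_m)\big\}. \tag{3.4}$$

**Remark 3.1.** Taking $u=0$ in (3.2) gives
$$\max(\rho_\pi,\rho_m)\le e_\pi e_m. \tag{3.5}$$
So for arbitrary pilots, the complete data rate holds whenever $e_\pi e_m\lesssim\sqrt{s(\log d)/n}$. The corresponding condition in Chakrabortty et al. (2019) is $v_\pi v_m\log n=o\{\sqrt{(\log d)/n}\}$. Other choices of $u$ improve on the product when the error of either pilot is nearly sparse in its dictionary.

## 4. Estimation of the Nuisance Functions

Let $\Psi=\Psi(X)\in\mathbb R^K$ be known basis functions. Let $g$ be a known, twice continuously differentiable link with $g'>0$ and $|g(0)|,|g'|,|g''|\le B$. Examples are the identity and the logistic function, which we write as expit.

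For $a_\pi,a_m\in[0,1]$, let $\mathcal P(s,k_\pi,k_m,a_\pi,a_m)$ be the set of laws with the following properties.

1. Assumptions 1.1 and 3.1 hold, and $\|\theta_0\|_0\le s$.
2. $\|\Psi\|_{\psi_2}\le B$ and $E(\Psi\Psi^\top)\succeq B^{-1}I$.
3. There are a $k_\pi$-sparse $\alpha$ and a $k_m$-sparse $\gamma$, both of Euclidean norm at most $B$, such that
$$1\wedge\|\pi-\mathrm{expit}(\alpha^\top\Psi)\|_{L_{12}}\le a_\pi,\qquad 1\wedge\|m-g(\gamma^\top\Psi)\|_{L_{12}}\le a_m .$$

Thus $a=0$ means that the model is correct, and $a=1$ imposes no model. Put $\delta_\pi=\nu\sqrt{k_\pi}$, $\delta_m=\nu\sqrt{k_m}$ and
$$\Xi=a_\pi a_m+\min\{\delta_\pi^2+a_\pi\delta_m,\ \delta_m^2+a_m\delta_\pi\}. \tag{4.1}$$

**The pilots.** On $\mathcal D_1$, let $\hat\alpha$ be the logistic Lasso of $T$ on $\Psi$. Let $\hat\gamma$ be the Lasso for the loss $T\{b_g(\Psi^\top\gamma)-Y\Psi^\top\gamma\}$, where $b_g'=g$. Both are computed over the ball of radius $B$, with penalty level $A_0\nu$ for a large constant $A_0$.

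Fix a smooth $f_B:[0,1]\to[1,2B]$ with $f_B(x)=1/x$ for $x\ge1/B$, and let $g_\pi=f_B\circ\mathrm{expit}$. Set
$$\hat\omega=g_\pi(\hat\alpha^\top\Psi),\qquad \phi_\pi=g_\pi'(\hat\alpha^\top\Psi)\Psi,\qquad \hat m=g(\hat\gamma^\top\Psi),\qquad \phi_m=g'(\hat\gamma^\top\Psi)\Psi .$$
These satisfy Assumption 3.2 with a larger constant in place of $B$.

**Theorem 4.1.** *With these pilots, each of the following bounds holds with probability at least $1-d^{-10}-C/n$.*

*(a) (Adaptive rate.) Take $(r,\lambda)=(r_n,\lambda_0)$. Suppose the law is in $\mathcal P(s,k_\pi,k_m,a_\pi,a_m)$, with $\sqrt s\lambda_0+\Xi\le c$ and $\delta_\pi^2\vee\delta_m^2\le c/\sqrt{\log n}$. Then*
$$\|\hat\theta-\theta_0\|_2\le C\Big(\sqrt{\frac{s\log d}{n}}+\Xi\Big).$$

*(b) (Polynomial time.) Suppose the law is in $\mathcal P(s,k,k,0,1)\cup\mathcal P(s,k,k,1,0)$. Put $\delta=\nu\sqrt k$ and assume $\sqrt s\lambda_0+\delta\le c$. Take $r=1$ and $\lambda=\lambda_0+C_1\delta^2\,1\{s\delta^2\le1\}$, with $C_1$ a large constant. Then*
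$$\|\hat\theta-\theta_0\|_2\le C\Big(\sqrt{\frac{s\log d}{n}}+\min\{\sqrt s\,\delta^2,\ \delta\}\Big).$$

The estimator in (a) uses none of $s,k_\pi,k_m,a_\pi,a_m$. The tuning in (b) uses $s$ and $k$, but not the identity of the correct model.

## 5. Statistical and Computational Lower Bounds

In this section the loss is the squared loss, $g$ is the identity, and $B$ exceeds an absolute constant. The covariates are $X=(H,V)\in\mathbb R^{d-1}\times\mathbb R^{K-d}$, with $h=(1,H)$ and $\Psi=(1,H,V)$. So $Y$ is regressed on $H$, and the additional covariates $V$ are needed for ignorability. All dimensions and class parameters may vary with $n$. The dimension conditions of Assumption 3.1 remain in force.

**Theorem 5.1.** *Fix $\eta>0$ and let $\bar k=k_\pi\vee k_m$. Suppose $k_\pi,k_m\ge2$ and*
$$s\le d^{1-\eta},\qquad s\log d\le n,\qquad K\ge\max(n,2d,\bar k^{2+\eta}),\qquad \bar k\log K\le n/\log n .$$
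*Then, for some $c>0$ depending only on $\eta$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(s,k_\pi,k_m,a_\pi,a_m)}P\Big\{\|\tilde\theta-\theta_0\|_2\ge c\Big(\sqrt{\tfrac{s\log d}{n}}+\Xi\Big)\Big\}\ge\frac12 .$$

Theorem 4.1(a) is therefore sharp, including its logarithmic factors. The proof adapts three known devices: sparse packings (Raskutti, Wainwright and Yu, 2011), mixtures over a hidden support (Cai and Guo, 2017; Bradic et al., 2019), and hidden signs (Robins and Ritov, 1997; Jin and Syrgkanis, 2024).

For the computational bound we use the following standard hypothesis (Ma and Wu, 2015; Gao, Ma and Zhou, 2017). As is customary, real arithmetic and sampling from explicit densities have unit cost.

**Planted clique conjecture.** Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $k$ uniformly chosen vertices. Along any sequence with $N\to\infty$ and $\limsup\log k/\log N<1/2$, the sum of the two error probabilities of a randomized polynomial time test has lower limit at least $2/3$.

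**Theorem 5.2.** *Assume the conjecture. Fix $\eta>0$ and $\beta_s,\beta_k\in(0,1)$. Let $s=\lfloor n^{\beta_s}\rfloor$, $k=\lfloor n^{\beta_k}\rfloor$, $d\ge n$ and $\max(2d,k^{2+\eta})\le K\le n^{1/\eta}$. For every randomized polynomial time estimator $\tilde\theta$ and every $\zeta>0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(s,k,k,1,0)}P\Big\{\|\tilde\theta-\theta_0\|_2\ge n^{-\zeta}\Big(\sqrt{\tfrac sn}+\min\Big\{\tfrac{\sqrt s\,k}{n},\sqrt{\tfrac kn}\Big\}\Big)\Big\}\ge\frac12 .$$

**Remark 5.1.** Suppose one $k$-sparse model is correct and it is not known which. In the regimes above, the complete data rate is attainable exactly when $k\log K\lesssim\sqrt{ns\log d}$. In polynomial time it is attainable exactly when $k\le\max(\sqrt n,s)$, up to factors $n^{o(1)}$.

The reduction belongs to the line of work begun by Berthet and Rigollet (2013), and uses the conversion of edges to Gaussians from Ma and Wu (2015). Xie and Huang (2026) give related evidence of a computational barrier for testing a linear functional in sparse regression.

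## 6. Discussion

The cost of the target and the cost of the nuisance functions add, and one estimator attains their sum without knowing either.

Our assumptions do not contain those of Chakrabortty et al. (2019). We require $h$ to be sub-Gaussian as a vector, while they require this only for each coordinate. We also use a generalized linear loss, bound $\|\theta_0\|_2$ and $\|m\|_{\psi_2}$, and prove the curvature condition that they assume. The exponent 12 is a convenience, and the tuning constants have not been studied numerically.

Three questions remain open here. The lower bounds need $K\ge\bar k^{2+\eta}$, and smaller dictionaries may allow faster rates. Theorem 5.2 uses laws with a correct OR model, so it does not settle the polynomial time rate when the PS model is known to be correct. Finally, we have not treated confidence intervals.

## Appendix A. Technical Tools

Appendices A and C are conditional on $\mathcal D_1$. We use the standard sub-Gaussian, Bernstein, contraction and bounded difference inequalities (Vershynin, 2018). We may assume $n$ is large, since otherwise the probability bounds are empty.

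Sort the coordinates of a vector $x$ by magnitude and cut them into blocks of length $j$. This writes $x$ as a sum of $j$-sparse vectors $x^{(l)}$ with
$$\textstyle\sum_l\|x^{(l)}\|_2\le\|x\|_2+\|x\|_1/\sqrt j. \tag{A.1}$$

**Lemma A.1.** *For all $M$, all $v\in\mathbb R^d$ and all $u\in\mathcal U$,*
$$|v^\top Mu|\le5\|M\|_{(r)}\big(\lambda\|v\|_1+\nu\|u\|_1\|v\|_2\big).$$

*Proof.* For $v\ne0$, take $j=r\wedge\lceil\|v\|_1^2/\|v\|_2^2\rceil$. Then $\sqrt j\|v\|_2\le\sqrt2\|v\|_1$ and $\|v\|_1/\sqrt j\le\|v\|_2+\|v\|_1/\sqrt r$. Apply (A.1) to $v$ with length $j$ and to $u$ with length $\ell_j$. Since $\nu\sqrt{\ell_j}\le\lambda_0\sqrt j+\nu$ and $\|u\|_2\le1\wedge\|u\|_1$,
$$\begin{aligned}
|v^\top Mu|&\le\|M\|_{(r)}\big(\|v\|_2+\|v\|_1/\sqrt j\big)\big(\lambda_0\sqrt j+2\nu\|u\|_1\big)\\
&\le\|M\|_{(r)}\big\{3\lambda_0\|v\|_1+2\nu\|u\|_1\big(2\|v\|_2+\|v\|_1/\sqrt r\big)\big\}.
\end{aligned}$$
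Now use $\nu\|u\|_1\le\lambda\sqrt r$. ∎

**Lemma A.2.** *Let $\phi\in\{\phi_\pi,\phi_m\}$. Each of the following holds with probability at least $1-C/n$.*

*(a) If $\xi$ is a fixed function of $Z$ with $\|\xi\|_{\psi_2}\le 3B$, then $\|\mathbb P_i[\xi h\phi^\top]-E[\xi h\phi^\top]\|_{(r)}\le C$ for $i=2,3$.*

*(b) For $z$ from Step 1, $\|\mathbb P_3[(T-\pi)zh\phi^\top]\|_{(r)}\le CA$.*

*Here $C$ depends only on $B$.*

*Proof.* Suppose a random matrix $M$ satisfies, for all unit vectors $v,u$,
$$E\exp(\bar nt\,v^\top Mu)\le\exp(L^2\bar nt^2)\quad\text{whenever }|t|\le1/(L\sqrt{\log n}). \tag{A.2}$$
We first show that $\|M\|_{(r)}\le146L$ with probability at least $1-1/n$.

Fix $j\le r$ and put $x=\nu\sqrt{\ell_j}$. Then $j\lambda_0^2\le x^2\le j\lambda_0^2+\nu^2\le2/\log n$. Take $1/4$-nets of the unit spheres on all supports of sizes $j$ and $\ell_j$. There are at most $(9d)^j(9K)^{\ell_j}\le e^{10nx^2}$ pairs of net points. The maximum of $v^\top Mu$ is at most twice its maximum over these pairs.

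Chernoff's bound with $t=x/(2L)$ gives $P(v^\top Mu>73Lx)\le e^{-12nx^2}$. So the failure probability for this $j$ is at most $e^{-2nx^2}\le n^{-2}$. Summing over $j\le r\le n$ proves the claim.

Now fix unit vectors $v,u$ and let $Q=(v^\top h)(u^\top\phi)$, so that $Ee^{|Q|/B^2}\le2$.

(a) Let $\bar\xi=\xi\,1\{|\xi|\le6B\sqrt{\log n}\}$. Then $P(\xi\ne\bar\xi)\le2n^{-4}$, and $|E[(\xi-\bar\xi)Q]|\le Cn^{-2}\le C\nu$. So it suffices to treat $\bar\xi$. For $|t|\le c/\sqrt{\log n}$, the inequality $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz give
$$Ee^{t\bar\xi Q}\le1+tE(\bar\xi Q)+t^2E\big[\xi^2Q^2e^{|Q|/(2B^2)}\big]\le\exp\{tE(\bar\xi Q)+Ct^2\}.$$
Independence then gives (A.2).

(b) By rescaling, take $A=1$. The vector $z$ is determined by $\mathcal D_2$ and the covariates in $\mathcal D_3$. Given these, the variables $T_i-\pi_i$ are independent, centered and bounded by 1. The conditional expectation of $\exp\{t\sum_i(T_i-\pi_i)z_iQ_i\}$ is therefore at most
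$$\prod_i\exp\min\{t^2z_i^2Q_i^2,\ |tz_iQ_i|\}\le e^{\bar nt^2}\prod_i\exp\min\{t^2Q_i^4,\ |t|\sqrt{\log n}\,|Q_i|\}.$$
Here we used $z_i^2Q_i^2\le z_i^4+Q_i^4$, $\mathbb P_3z^4\le1$ and $\|z\|_\infty\le\sqrt{\log n}$.

The last factors are i.i.d. By $e^y\le1+ye^y$, each has mean at most $1+t^2E[Q^4e^{|t|\sqrt{\log n}|Q|}]$. This is at most $1+Ct^2$ for $|t|\le c/\sqrt{\log n}$, which gives (A.2). ∎

**Lemma A.3.** *With probability at least $1-C/n$, we have $\max_j\|h_j\|_{n,3}\le C$ and*
$$\|v^\top h\|_{n,2}\le C(\|v\|_2+\lambda_0\|v\|_1)\quad\text{for all }v.$$

*Proof.* With the stated probability, all values $|h_j(X_i)|$ are at most $2B\sqrt{\log(nd)}$. With $h_j$ truncated at this level, $|h_j|^3$ has bounded mean and sub-exponential norm at most $C\sqrt{\log(nd)}$. Bernstein's inequality, $\log^2(nd)\le n$ and a union bound give the first claim.

Let $j=\lceil\lambda_0^{-2}\rceil$. The $1/2$-nets of the unit spheres on all supports of size $j\wedge d$ have at most $(5d)^j\le e^{Cn}$ points in total. For unit $v$, we have $E\exp(\bar n\|v^\top h\|_{n,2}^2/B^2)\le2^{\bar n}$. Markov's inequality and a union bound give $\|v^\top h\|_{n,2}\le C$ for all $j$-sparse unit $v$, with probability at least $1-e^{-n}$. Apply (A.1). ∎

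## Appendix B. Proof of Lemma 2.1

Put $\lambda_q=\sqrt{(\log q)/n}$. We first show that, for a constant $\kappa>0$ and with the stated probability,
$$\mathcal L(\theta^*+\Delta)-\mathcal L(\theta^*)-\Delta^\top\nabla\mathcal L(\theta^*)\ge\kappa\|\Delta\|_2^2-\tfrac14\lambda_q\|\Delta\|_1\quad\text{for all }\|\Delta\|_2\le1. \tag{B.1}$$
The left side does not involve the $y_i$.

Let $f(x)=\min\{|x|,(2L-|x|)_+\}^2$ and $\chi=1\{|U^\top\theta^*|\le L\}$. The function $f$ is $2L$-Lipschitz and bounded by $L^2$. It equals $x^2$ on $[-L,L]$, and $f(x)\le x^21\{|x|\le2L\}$. By Cauchy–Schwarz and sub-Gaussian tails, a large $L=L(B)$ gives $E[\chi f(v^\top U)]\ge1/(2B^2)$ for every unit $v$.

Consider unit vectors $v$ with $\lambda_q\|v\|_1\le c_0$. By symmetrization and contraction, the largest deviation of the sample mean of $\chi f(v^\top U)$ from its expectation has mean at most
$$CL\,(c_0/\lambda_q)\,E\Big\|\bar n^{-1}\sum_i\sigma_iU_i\Big\|_\infty\le CLBc_0,$$
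where the $\sigma_i$ are independent signs. For small $c_0$, the bounded difference inequality shows that all these sample means exceed $1/(4B^2)$, with probability at least $1-e^{-cn}$.

For $\Delta$ in such a direction, Taylor's theorem bounds the left side of (B.1) below by $\|\Delta\|_2^2\min_{|x|\le3L}b''(x)/(8B^2)$. In all other directions the left side is non-negative, and the right side is non-positive once $\kappa\le c_0/4$. This proves (B.1).

Let $\Phi(\Delta)$ be the penalized objective at $\theta^*+\Delta$ minus its value at $\theta^*$. We have $\|\theta^*+\Delta\|_1-\|\theta^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2$. Hence, for $\|\Delta\|_2\le1$,
$$\Phi(\Delta)\ge\kappa\|\Delta\|_2^2+\tfrac14\lambda_n\|\Delta\|_1-2(\sqrt s\lambda_n+\tau)\|\Delta\|_2 .$$
If $\sqrt s\lambda_n+\tau<\kappa/2$, then $\Phi>0$ on the unit sphere. By convexity, $\Phi(\Delta)\le0$ then forces $\|\Delta\|_2<1$. The last display gives $\|\Delta\|_2\le2(\sqrt s\lambda_n+\tau)/\kappa$, and then the bound on $\lambda_n\|\Delta\|_1$. ∎

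## Appendix C. Proof of Theorem 3.1

Let $u_\pi,u_m$ attain the minima in (3.2), and put
$$R_\pi=\omega-\hat\omega-u_\pi^\top\phi_\pi,\qquad R_m=m-\hat m-u_m^\top\phi_m .$$
The quantities $e_\pi$, $e_m$, $\rho_\pi$, $\rho_m$, $\|R_\pi\|_{L_{12}}$ and $\|R_m\|_{L_{12}}$ are all bounded by a constant.

For $x\in\mathbb R^d$ and $\tau\ge0$, write $x\prec\tau$ if $|v^\top x|\le C(\lambda\|v\|_1+\tau\|v\|_2)$ for all $v$. Equivalently, $x$ is within Euclidean distance $C\tau$ of the cube $[-C\lambda,C\lambda]^d$. Terms of order $n^{-1/2}$ may be dropped from $\tau$, because $n^{-1/2}\|v\|_2\le C\lambda\|v\|_1$.

### C.1. The Good Event

The following statements hold together with probability at least $1-d^{-10}-C/n$.

**(E1)** $\|f\|_{n,6}\le2\|f\|_{L_{12}}$ for $f\in\{\omega-\hat\omega,\ m-\hat m,\ R_\pi,\ R_m,\ u_\pi^\top\phi_\pi\}$. Also $|m-\hat m|\le C\sqrt{\log n}$ on $\mathcal D_3$.

This follows from Chebyshev's inequality for $\mathbb P_3f^6$, and from a union bound.

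**(E2)** The conclusion of Lemma A.3 holds, and that of Lemma A.2(b) holds for $\phi_\pi$. The conclusion of Lemma A.2(a) holds for $\phi_m$ with $\xi=T\omega-1$, and for $\phi_\pi$ with
$$\xi\in\{T(Y-\hat m),\ T(m-\hat m),\ \pi(m-\hat m)\}.$$

By Assumption 1.1, the population matrix is zero for $\xi=T\omega-1$. For the other three choices it is one common matrix.

**(E3)** $\|\mathbb P_3[(T\omega-1)fh]\|_\infty\le C\lambda_0\|f\|_{n,6}$ for $f\in\{z,\ m-\mu,\ R_m\}$.

To see this, condition on $\mathcal D_2$ and the covariates in $\mathcal D_3$, which determine $f$. Apply Hoeffding's inequality, using $\|fh_j\|_{n,2}\le\|f\|_{n,6}\|h_j\|_{n,3}$ and Lemma A.3.

**(E4)** $\|S_0\|_\infty\le C\lambda_0$, and $\|\mathbb P_3[Tw\varepsilon h]\|_\infty\le C\lambda_0$ for all $w\in\{\hat\omega\}\cup\{w_t:t\in\mathcal T\}$.

The first bound follows from (1.1) and Bernstein's inequality. For the second, condition also on the indicators in $\mathcal D_3$. All candidate weights are then fixed and bounded, while the $\varepsilon_i$ remain independent, centered and sub-Gaussian. There are at most $C\log n\le Cd$ candidates, so a union bound applies.

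We work on this event. The constants in (E1)–(E3), apart from the factor $A$ in Lemma A.2(b), depend only on $B$. By Lemma A.3 and Cauchy–Schwarz,
$$\mathbb P_3[fh]\prec\|f\|_{n,2}\quad\text{for every } f \text{ with }\|f\|_{n,2}\le C. \tag{C.1}$$

### C.2. Feasibility

By (E1) and (E2), the vector $\hat\omega\pi(m-\hat m)$ is feasible in Step 1 when $A$ is large. Hence
$$\|z\|_{n,6}+\|m-\mu\|_{n,6}\le Ce_m. \tag{C.2}$$
By (E2) and (E3), $\omega\in\mathcal W$ when $A$ is large. Hence
$$\hat F_t\le F_t(\omega,0)\le2te_\pi\quad\text{for every }t\in\mathcal T. \tag{C.3}$$

### C.3. The Bound in Terms of $\rho_\pi$

Put $\bar\rho=\rho_\pi+1/n$. We claim that, for any $u\in\mathcal U$ and $R\in\mathbb R^{\bar n}$, possibly depending on the data,
$$\nu\|u\|_1+\|u^\top\phi_\pi\|_{n,6}^2+e_m\|R\|_{n,6}\le C\bar\rho\quad\Longrightarrow\quad\mathbb P_3[T(u^\top\phi_\pi+R)(m-\mu)h]\prec\bar\rho. \tag{C.4}$$

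The part involving $R$ is handled by (C.1), (C.2) and Hölder's inequality. For the other part, write
$$T(m-\mu)=\{T(m-\hat m)-z/\hat\omega-(T-\pi)z\}+(1/\hat\omega-\pi)z .$$
Let $M$ be the average over $\mathcal D_3$ of the expression in braces times $h\phi_\pi^\top$. By (2.1) and (E2), $\|M\|_{(r)}\le C$. Lemma A.1 then gives $Mu\prec\nu\|u\|_1$.

For the remaining term, $|1/\hat\omega-\pi|\le|\omega-\hat\omega|$. So Hölder's inequality gives
$$\|(1/\hat\omega-\pi)\,z\,u^\top\phi_\pi\|_{n,2}\le Ce_\pi e_m\|u^\top\phi_\pi\|_{n,6}.$$
Moreover,
$$e_\pi e_m\le C\|u_\pi\|_2+e_m\|R_\pi\|_{L_{12}}\le C\sqrt{\rho_\pi}.$$
The norm above is therefore at most $C\bar\rho$, and (C.1) completes the proof of (C.4).

We use (C.4) twice. First,
$$D(\hat\omega)=D(\omega)-\mathbb P_3[T(u_\pi^\top\phi_\pi+R_\pi)(m-\mu)h].$$
Here $D(\omega)\prec0$ by (E3) and (C.2). By (E1), the pair $(u_\pi,R_\pi)$ satisfies the premise of (C.4). With (E4), we obtain
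$$S(\hat\omega)\prec\bar\rho. \tag{C.5}$$

Second, let $t_*$ be the smallest grid point that is at least $e_m\wedge1$. Then $e_m\le Ct_*$ and $t_*\le2e_m+1/n$. By (E1),
$$\hat F_{t_*}\le F_{t_*}(\omega,u_\pi)\le C\bar\rho .$$
So the premise of (C.4) holds for $u=u_{t_*}$ and $R=w_{t_*}-\hat\omega-u_{t_*}^\top\phi_\pi$. Together with (E4), this gives $G(w_{t_*})\prec\bar\rho$.

No constant so far involves $A_1$. Thus $\mathrm{ex}\{G(w_{t_*})\}\le C\bar\rho$ when $A_1$ is large. The definition of $\hat t$ now yields
$$\hat F_{\hat t}+\mathrm{ex}\{G(\hat w)\}\le C\bar\rho. \tag{C.6}$$
In particular $G(\hat w)\prec\bar\rho$. By (3.1) and (C.5),
$$S(\hat w)\prec\rho_\pi. \tag{C.7}$$

### C.4. The Bound in Terms of $\rho_m$

Suppose first that $\|R_m\|_{L_{12}}>\|u_m\|_2$. Then $e_m\le C\|R_m\|_{L_{12}}$. By (3.5), $\rho_\pi\le e_\pi e_m\le C\rho_m$, so (C.7) already gives $S(\hat w)\prec\rho_m$.

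Suppose instead that $\|R_m\|_{L_{12}}\le\|u_m\|_2$. Then $e_m\le C\|u_m\|_2$, so
$$e_m\|R_m\|_{L_{12}}\le C\rho_m. \tag{C.8}$$
Since $m-\mu=u_m^\top\phi_m+R_m-z$,
$$D(\hat w)=\mathbb P_3[(T\hat w-1)h\phi_m^\top]u_m-\mathbb P_3[(T\hat w-1)zh]+\mathbb P_3[(T\omega-1)R_mh]+\mathbb P_3[T(\hat w-\omega)R_mh].$$
The first term is $\prec\nu\|u_m\|_1$, by (2.2) and Lemma A.1. The second is $\prec0$ by (2.2), and the third is $\prec0$ by (E3).

For the fourth, (C.3), (C.6) and $\rho_\pi\le e_\pi e_m$ give
$$\|\hat w-\omega\|_{n,6}\le\hat F_{\hat t}^{1/2}+\hat F_{\hat t}/\hat t+2e_\pi\le C(e_\pi+e_m+n^{-1/2}).$$
By (C.8) and the definition of $\rho_m$, it follows that $\|(\hat w-\omega)R_m\|_{n,2}\le C(\rho_m+n^{-1/2})$. So (C.1) and (E4) give $S(\hat w)\prec\rho_m$ in this case too.

This proves (3.3). For (3.4), apply Lemma 2.1 with $U=h$, $y=\tilde Y$, $\lambda_n=A_2\lambda$ and $\tau=C\rho$. ∎

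## Appendix D. Proof of Theorem 4.1

**Errors of the pilots.** Suppose $\delta_\pi+a_\pi\le c$. The gradient of the logistic loss at $\alpha$ is $\mathbb P_1[\{\mathrm{expit}(\alpha^\top\Psi)-T\}\Psi]$. By Bernstein's inequality it is within $C\nu$ of its mean in every coordinate, with probability at least $1-C/n$. By Cauchy–Schwarz, the mean has Euclidean norm at most $Ca_\pi$. Lemma 2.1 gives
$$\|\hat\alpha-\alpha\|_2^2+\nu\|\hat\alpha-\alpha\|_1\le C(\delta_\pi+a_\pi)^2. \tag{D.1}$$

Since $\omega=f_B(\pi)$ and $f_B$ is Lipschitz, $\|\omega-g_\pi(\alpha^\top\Psi)\|_{L_{12}}\le Ca_\pi$. With $u=\alpha-\hat\alpha$, Taylor's theorem and the sub-Gaussianity of $\Psi$ give
$$e_\pi\le C(\delta_\pi+a_\pi),\qquad\|\omega-\hat\omega-u^\top\phi_\pi\|_{L_{12}}\le C(a_\pi+\|u\|_2^2). \tag{D.2}$$
If $\delta_\pi+a_\pi>c$, the first inequality in (D.2) holds trivially.

The same argument applies to $\hat\gamma$, using Lemma 2.1 with $U=T\Psi$, $y=TY$ and $b=b_g$. Here $E(UU^\top)\succeq B^{-2}I$. The mean gradient is $E[\pi\{g(\gamma^\top\Psi)-m\}\Psi]$, whose norm is at most $Ca_m$. In particular, $e_m\le C(\delta_m+a_m)$.

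**Bounds on $\rho_\pi$ and $\rho_m$.** For a large constant $C_1$, we claim that
$$C_1\delta_\pi^2\le1\wedge\lambda\sqrt r\quad\Longrightarrow\quad\rho_\pi\le C\{\delta_\pi^2+a_\pi(\delta_m+a_m)\}. \tag{D.3}$$
If $a_\pi\ge\delta_\pi$, this follows from $\rho_\pi\le e_\pi e_m$. Otherwise (D.1) applies and puts $\alpha-\hat\alpha$ in $\mathcal U$. Substituting this vector in (3.2) and using (D.2) proves the claim. The same statement holds with $\pi$ and $m$ interchanged.

**Part (a).** Here $\lambda\sqrt r\ge(2\log n)^{-1/2}$, so both versions of (D.3) apply. They give $\rho\le C\Xi$, and Theorem 3.1 finishes the proof.

**Part (b).** If $s\delta^2\le1$, then (D.3) for the correct model gives $\rho\le C\delta^2$. Also $\sqrt s\lambda=\sqrt s\lambda_0+C_1\sqrt s\delta^2$, and $\sqrt s\delta^2\le\delta$. If $s\delta^2>1$, then $\rho\le e_\pi e_m\le C\delta$, and $\delta\le\sqrt s\delta^2$. Apply Theorem 3.1 in each case. ∎

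## Appendix E. Proof of Theorem 5.1

We bound each term separately. In Appendices E and F, unless stated otherwise, $T\sim\mathrm{Bernoulli}(1/2)$, $Y^\circ\sim\mathcal N(0,1)$, $H\sim\mathcal N(0,I_{d-1})$ and $\xi\sim\mathcal N(0,I_{K-d})$ are independent. We write $1_J$ for the indicator vector of a set $J$. Note that $\nu^2\asymp(\log K)/n$.

### E.1. The Complete Data Term

Let $V_1=\xi_1+\vartheta^\top H$, let $V_j=\xi_j$ for $j>1$, and let $Y=V_1+Y^\circ$. Then $\pi=1/2$, $m=V_1$ and $\theta_0=(0,\vartheta)$. This law is in the class whenever $\vartheta$ is $s$-sparse and $\|\vartheta\|_2\le1/2$.

The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Lemma 4.14) applies when $s\le(d-1)/8$. It gives subsets $J\subset\{1,\dots,d-1\}$ of size $s$, with pairwise symmetric differences of size at least $s/2$. The logarithm of their number is at least
$$(s/8)\log\{1+(d-1)/(2s)\}\ge cs\log d .$$
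Take $\vartheta=\{c_0(\log d)/n\}^{1/2}1_J$. The Kullback–Leibler divergences between the resulting samples are at most $c_0s\log d$. For small $c_0$, Fano's inequality gives the lower bound $c\sqrt s\lambda_0$ with probability at least $1/2$.

### E.2. The Sparsity Terms

Fix $k\in\{k_\pi,k_m\}$ and $t_\pi,t_m\in[0,1]$, and put $\delta=\nu\sqrt k$. For $J\subset\{1,\dots,K-d\}$ of size $\lfloor k/2\rfloor$, let
$$u=\{c_1(\log K)/n\}^{1/2}1_J,\qquad \Lambda=t_\pi(2T-1)+t_mY^\circ,\qquad V=\xi+\Lambda u .$$
Put $\kappa=1+t_m^2\|u\|_2^2$. Gaussian calculations give
$$P(T=1\mid X)=\mathrm{expit}(2t_\pi u^\top V/\kappa),\qquad Y^\circ\mid X,T=1\sim\mathcal N\big(t_m(u^\top V-t_\pi\|u\|_2^2)/\kappa,\ 1/\kappa\big).$$

Define $P_J$ by conditioning $X$ on $|u^\top V|\le1/2$, and then drawing $T$ and $Y$ independently from these two conditional laws. Under $P_J$ we have $\pi\ge1/4$.

Since $\|u\|_2^2\le c_1/\log n$, the excluded event has probability at most $2n^{-2}$ when $c_1$ is small. The conditioning therefore changes the sub-Gaussian and eigenvalue bounds only by constants. It changes the law of the observed sample by at most $2/n$ in total variation.

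Under $P_J$, the vector $V$ is symmetric and independent of $H$. So only the intercept of $\theta_0$ can be non-zero, and
$$\|\theta_0\|_2=|Em|=t_\pi t_m\|u\|_2^2/\kappa\ge c\,t_\pi t_m\delta^2 .$$
The law with $u=0$ is in the class and has $\theta_0=0$.

Draw $J$ uniformly, and compare the mixture of the unconditioned laws with the law having $u=0$. Reveal all $(T_i,H_i,Y_i^\circ)$, whose law does not involve $J$. With probability tending to one, $\sum_i\Lambda_i^2\le3n$. On that event, the conditional $\chi^2$ divergence satisfies
$$1+\chi^2\le E\,K^{3c_1|J\cap J'|}\le\Big(1+\frac{k}{K-d}K^{3c_1}\Big)^k\le\exp(2k^2K^{3c_1-1}),$$
where $J'$ is an independent copy of $J$. The middle step uses the fact that convex functions have smaller mean under sampling without replacement (Hoeffding, 1963, Theorem 4).

As $K\ge k^{2+\eta}\vee n$, the right side tends to 1 for small $c_1$. Le Cam's method gives the lower bound $c\,t_\pi t_m\delta^2$ with probability $1/2-o(1)$, provided every $P_J$ is in the class.

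Both nuisance functions under $P_J$ follow $k$-sparse models exactly. For small $c_1$, they also satisfy $\|\pi-1/2\|_{L_{12}}\le t_\pi\delta$ and $\|m\|_{L_{12}}\le t_m\delta$. The following choices are therefore admissible.

| $k$ | $t_\pi$ | $t_m$ | Lower bound, up to a constant |
|---|---|---|---|
| $k_\pi\wedge k_m$ | $1$ | $1$ | $(\delta_\pi\wedge\delta_m)^2$ |
| $k_m$ | $1\wedge(a_\pi/\delta_m)$ | $1$ | $\delta_m(\delta_m\wedge a_\pi)$ |
| $k_\pi$ | $1$ | $1\wedge(a_m/\delta_\pi)$ | $\delta_\pi(\delta_\pi\wedge a_m)$ |

### E.3. The Misspecification Term

Assume $a_\pi a_m>0$, and put $a=a_\pi/4$ and $\tilde a=a_m/4$. Let $X$ be standard Gaussian. Divide the range of $V_1$ into $L$ equally likely cells, and give each cell an independent random sign. Let $\sigma=\sigma(X)$ be the sign of the cell containing $V_1$. Take $Y\in\{-1,1\}$, independent of $T$ given $X$, with
$$\pi=\frac{1+a\sigma}{2},\qquad m=\frac{\tilde a\sigma}{1+a\sigma}=\frac{\tilde a(\sigma-a)}{1-a^2}.$$
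These laws belong to the class, with $\alpha=\gamma=0$.

We have $P(T=0\mid X)=(1-a\sigma)/2$ and $P(T=1,Y=y\mid X)=(1+a\sigma+\tilde a\sigma y)/4$. Both are affine in $\sigma$. When no two observations share a cell, averaging over the signs gives exactly the law with $a=\tilde a=0$, for which $\theta_0=0$. So the total variation distance is at most $n^2/L$.

The intercept of $\theta_0$ is $\tilde a(\bar\sigma-a)/(1-a^2)$, where $\bar\sigma$ is the average sign. Letting $L\to\infty$, Le Cam's method gives the lower bound $ca_\pi a_m$.

### E.4. Combining the Bounds

By symmetry, suppose $\delta_\pi\le\delta_m$. If $a_\pi\le\delta_m$, then
$$\Xi\le a_\pi a_m+\delta_\pi^2+\delta_m(\delta_m\wedge a_\pi).$$
Otherwise $a_m\delta_\pi\le a_\pi a_m$, so $\Xi\le2a_\pi a_m+\delta_m(\delta_m\wedge a_\pi)$. In both cases, the largest of the bounds above is at least $c(\sqrt s\lambda_0+\Xi)$. ∎

## Appendix F. Proof of Theorem 5.2

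Theorem 5.1 supplies the term $\sqrt{s/n}$, which dominates when $\beta_k\le1/2$. Assume $\beta_k>1/2$. As $\zeta$ is arbitrary, it suffices to prove the claim with threshold
$$\epsilon_n=n^{-\zeta}\min\{\sqrt s\,k/n,\ \sqrt{k/n}\}.$$

### F.1. A Family of Laws

Take a $k$-sparse $u$ and an $s$-sparse $v$, with $\|v\|_2\ge1$ and $\tau=\|u\|_2\|v\|_2\le1/2$. Let
$$V=\xi+\{TY^\circ+(1-T)v^\top H\}\,u. \tag{F.1}$$
Given either value of $T$, the vector $X$ is centered Gaussian, with covariance eigenvalues in $[1/4,9/4]$. With $\kappa=1+\|u\|_2^2$,
$$Y^\circ\mid X,T=1\sim\mathcal N(u^\top V/\kappa,\ 1/\kappa).$$

Let $\pi^\circ(X)=P(T=1\mid X)$ under (F.1). Define $P_{u,v}$ to have the same law of $X$, with $T$ and $Y$ independent given $X$. Its propensity score is $\pi^\circ\vee1/4$, and $Y$ has the conditional normal law just displayed. Then $P_{u,v}\in\mathcal P(s,k,k,1,0)$. Since $EV=0$ and $E(HV^\top)=vu^\top/2$,
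$$\theta_0=\frac{\|u\|_2^2}{2\kappa}\,(0,v). \tag{F.2}$$

Comparing the two Gaussian densities gives
$$\log\frac{1-\pi^\circ}{\pi^\circ}\le(u^\top V)(v^\top H)+\tfrac12\log2 .$$
So $\pi^\circ<1/4$ forces $(u^\top V)(v^\top H)>1/2$. This product has sub-exponential norm at most $C\tau$. Hence $n$ copies of $(T,TY^\circ,X)$ from (F.1) are within total variation distance $2ne^{-c/\tau}$ of an observed sample from $P_{u,v}$.

### F.2. Generating a Sample from a Graph

Fix $0<\zeta'<\min(\zeta,\ 1-\beta_k,\ \eta\beta_k)$, and put
$$N=\lceil k^2n^{\zeta'}\rceil,\qquad s_0=s\wedge\lfloor n^{1-\zeta'}/k\rfloor,\qquad d_0=\lfloor s_0N/(2k)\rfloor .$$
Then $\lim\log k/\log N<1/2$, and $s_0$ grows as a positive power of $n$. For large $n$, we have $N\le K-d$ and $s_0\le d_0\le n-1$. Also $d_0=o(N)$, because $\beta_k>1/2$.

Given a graph on $N$ vertices, call the first $d_0$ vertices *rows*, the next $\lfloor N/2\rfloor$ *columns*, and the rest *anchors*. If a $k$-clique is planted, let $I$ and $J$ be its rows and columns. By Chebyshev's inequality, with probability tending to one,
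$$|I|=\{1+o(1)\}s_0/2,\qquad |J|=\{1+o(1)\}k/2,\qquad\text{and some anchor is in the clique.} \tag{F.3}$$

Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(1/\log n,1)$. Let $p_1$ be $\varphi_1$ conditioned on $\{\varphi_1\le3\varphi_0/2\}$. The discarded mass is at most $e^{-c\log^2n}$. So $p_0=2\varphi_0-p_1$ is a density for large $n$.

For each anchor, do the following with fresh randomness.

1. Form the adjacency matrix between this anchor together with the rows, on one side, and the columns on the other. Replace each entry $x\in\{0,1\}$ by a draw from $p_x$. Append standard Gaussian columns to obtain $W\in\mathbb R^{(1+d_0)\times(K-d)}$, with the anchor as its first row.

2. Draw $n$ independent copies of $(T,Y^\circ,H)$. Let $\Gamma\in\mathbb R^{n\times(1+d_0)}$ have rows $\big(T_iY_i^\circ,\ (1-T_i)H_{i1},\dots,(1-T_i)H_{id_0}\big)$. If $\|\Gamma\|_{\rm op}>3\sqrt n$, skip this anchor.

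3. With a new standard Gaussian matrix $\tilde W$, let $V_1,\dots,V_n$ be the rows of
$$\frac{\Gamma W}{3\sqrt n}+\Big(I_n-\frac{\Gamma\Gamma^\top}{9n}\Big)^{1/2}\tilde W .$$

4. Run $\tilde\theta$ on the data $(T_i,T_iY_i^\circ,H_i,V_i)$. Among the coefficients of $H_1,\dots,H_{d_0}$, let $\hat I$ index the $s_0$ largest.

Declare that a clique is present if, for some anchor, more than a fraction $0.52$ of the pairs of rows in $\hat I$ are joined by edges. This test runs in polynomial time.

### F.3. The Error Probabilities

Edges between two rows are never used to compute $\hat I$. Under the null, Hoeffding's inequality therefore bounds the rejection probability by $Ne^{-cs_0^2}=o(1)$.

Under the alternative, condition on a clique satisfying (F.3), and consider its first anchor. The entries of $W$ are independent. Those inside the clique have density $p_1$, and all others are exactly standard Gaussian. So, up to total variation $o(1)$, $W$ is a standard Gaussian matrix with $1/\log n$ added on the clique entries.

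The first column of $\Gamma$ and its remaining columns are supported on disjoint sets of observations. An $n\times q$ standard Gaussian matrix with $q\le n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. So the anchor is skipped with probability $o(1)$.

Given the variables drawn in item 2, the noise in item 3 has independent standard Gaussian entries. Computing its mean shows that, up to total variation $o(1)$, the data follow (F.1) with
$$u=\frac{1_J}{3\sqrt n\log n},\qquad v=1_I .$$
Here $\tau^2\le s_0k/n\le n^{-\zeta'}$. By Section F.1, the data are within total variation $o(1)$ of a sample from $P_{u,v}$.

By (F.2), $\theta_0=t\,(0,1_I)$ for some $t>0$, and for large $n$
$$\|\theta_0\|_2\ge\frac{c\sqrt{s_0}\,k}{n\log^2n}\ge4\epsilon_n .$$

Suppose $\|\tilde\theta-\theta_0\|_2<\epsilon_n$. Then at most $|I|/4$ coordinates have error $t/2$ or more. Thus at most $5|I|/4\le s_0$ coefficients exceed $t/2$, and at least $3|I|/4\ge s_0/3$ of these are in $I$. So $\hat I$ contains at least $s_0/3$ clique vertices.

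All other pairs in $\hat I$ are joined independently with probability $1/2$. The edge fraction is therefore at least $1/2+1/18-o_P(1)$, and the test rejects with probability tending to one.

The sum of the two error probabilities is consequently at most
$$\sup_{P\in\mathcal P(s,k,k,1,0)}P(\|\tilde\theta-\theta_0\|_2\ge\epsilon_n)+o(1).$$
By the conjecture, its lower limit is at least $2/3$. ∎
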